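# Exactly Fair Lotteries for Submodular Maximization under a Hard Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lotteries for monotone submodular maximization under a knapsack constraint. Every outcome must respect the budget $B$, and the expected number of elements selected from each group must lie in a prescribed interval. The benchmark is the best lottery with these two properties. Groups may overlap and their number is unrestricted, so even individual selection probabilities can be prescribed.

With weights written in binary, achieving any positive ratio is NP-hard. We show that in time polynomial in $n$ and $B$ one can attain value $(1-1/e-\epsilon)\mathrm{OPT}-O_\epsilon(M\log B)$, where $M$ is the largest value of one element. For coverage functions and sums of truncated linear functions we remove the additive term, which gives the optimal ratio. For all monotone submodular functions we also obtain the purely multiplicative ratio $1/2-\epsilon$. The same guarantees hold for any fixed number of packing, covering and equality constraints with polynomially bounded integer coefficients, with no violation.

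## 1 Introduction

Group fairness in submodular maximization asks that the number of elements selected from each group lie in a given range [3]. Li, Xu, Yang and Zhang [1] studied this requirement together with a knapsack constraint. One of their results keeps the budget hard, enforces fairness in expectation, and achieves ratio $1-1/e-\epsilon$ by weighted pipage rounding.

There, randomization is a means of approximating a deterministic problem. The benchmark is the best fair *set*. The rounding also discards one fractional element, so where every fair set contains at least $l+1$ members of a group, the expected count is only guaranteed to exceed $l$.

Often the lottery is itself the object of interest. A funder may be unable to serve every district in one year, yet promise each district an exact probability of being served. A fair set then need not exist. This suggests the following question.

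> If the budget must hold in every outcome and the expected quotas must hold exactly, how well can one approximate the best lottery?

For unit weights the answer is $1-1/e$, by Tang, Yuan and Mensah-Boateng [2]. To our knowledge, the question has not been considered for a knapsack.

### 1.1 Problem Definition and Challenges

We are given a set $E$ of $n$ elements, nonnegative integer weights $w_e$, an integer budget $B\ge2$, and a value oracle for a monotone submodular function $f$ with $f(\emptyset)=0$. Values of $f$ are rationals of polynomial length, and $M:=\max_e f(\{e\})$. There are groups $G_1,\dots,G_k\subseteq E$, possibly overlapping, with rational bounds $l_i\le u_i$.

A set $S$ is *affordable* if $w(S)\le B$. A *fair lottery* is a distribution on affordable sets such that
$$l_i\le \mathbb E|S\cap G_i|\le u_i\qquad\text{for all }i.$$
Its value is $\mathbb E f(S)$. We assume that a fair lottery exists and write $\mathrm{OPT}$ for the largest value. An algorithm must list the sets and probabilities of its lottery.

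The first challenge is that exact quotas can force every outcome to spend exactly $B$. We can then neither discard an element nor scale the budget down.

The second is that the multilinear extension misjudges the problem. Take one element of weight $B$, required with probability $1-1/B$, and a group of $B$ unit-weight elements with expected count $1$. The only fair lottery selects all the light elements together with probability $1/B$. If $f$ indicates that some light element is selected, then $\mathrm{OPT}=1/B$. The multilinear extension at the same marginals is at least $1-1/e$. So no rounding can preserve it, even for marginals that a fair lottery attains.

Sets of a prescribed weight are paths in the usual knapsack dynamic program, so one could turn to submodular orienteering. This gives ratio $\Omega(1/\log n)$ in quasi-polynomial time [5] and $\Omega(n^{-\epsilon})$ in time $(nB)^{O(1/\epsilon)}$ (see [6, Theorems 16 and 17]). We know of no better published bounds for a prescribed weight.

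### 1.2 Our Techniques and Results

All our algorithms are randomized. Any lottery they output is fair, and the stated value is reached with probability at least $1-2^{-n}$. Running times omit factors polynomial in the input length and factors depending only on $\epsilon$.

Unlike the layers of a general graph, the items of a knapsack can be reordered. Our first technique, *shuffled dynamic programming*, runs the knapsack recurrence on a small random block of elements in random order. It collects almost the block's full share of the optimum. Solving the blocks one after another gives the following.

**Theorem 1.** For every monotone submodular $f$, a fair lottery of value at least $(1/2-\epsilon)\mathrm{OPT}$ can be found in time $B^{O(1/\epsilon)}$.

The loss arises because a block that knows its predecessors may take value specifically from its successors. Our second technique, *blind tables*, solves each block without looking at the others. The block protects itself against everything that simulated predecessors could produce.

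**Theorem 2.** For every monotone submodular $f$, a fair lottery of value at least
$$(1-1/e-\epsilon)\,\mathrm{OPT}-O(\epsilon^{-7}M\log B)$$
can be found in time $(nB)^{O(1/\epsilon^2)}$.

Following Stobbe and Krause [8], call $f$ *decomposable* if it is given as
$$f(S)=\sum_c v_c\,q_c(S),\qquad q_c(S)=\min\Big\{1,\sum_{e\in S}a_{c,e}\Big\},\qquad v_c,\,a_{c,e}\ge0 .$$
This class contains weighted coverage, facility location, and sums of nondecreasing piecewise-linear concave functions of nonnegative linear features. Our third technique, *independent rehearsals*, removes the additive term for it.

**Theorem 3.** If $f$ is decomposable, or is a weighted coverage function given by a value oracle, a fair lottery of value at least $(1-1/e-\epsilon)\mathrm{OPT}$ can be found in time $B^{O(1/\epsilon^5)}$.

Improving on $1-1/e$ is NP-hard already for coverage with unit weights and no quotas [7]. The dependence on $B$ cannot be made polynomial in $\log B$ either.

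**Theorem 4.** With weights in binary, it is NP-hard to decide whether $\mathrm{OPT}>0$. This holds even if $f$ is additive, the groups are disjoint, and a fair lottery is supplied.

### 1.3 Other Related Works

Mizrachi, Schwartz, Spoerhase and Uniyal [4] obtain ratio $1-1/e-\epsilon$ for a fixed number of packing and covering constraints, violating the latter by a factor $1-\epsilon$. They also introduced greedy dynamic programming, which stores one good set for each total weight. Their basic pseudo-polynomial algorithm violates covering constraints by a factor of two. Our table is of the same kind, and the random order lets it meet the weight exactly.

Lotteries for participatory budgeting preserve marginals but meet the budget only up to one item [9]. Cost-preserving rounding keeps the budget but gives up exact marginals [10]. Our reduction from lotteries to a submodular-plus-linear objective follows [2], where that objective is handled by [11].

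Several other ingredients have precedents.

- Discounting the submodular part of the objective over time is due to Feldman [12].
- The recursion behind Theorem 1 resembles residual random greedy [13].
- Random orders and partitions are standard in streaming and distributed maximization [14, 15].
- Theorem 3 uses the concavity that underlies Poisson rounding [16].
- Lemma 10 is an inequality of Brascamp–Lieb type, related to those for permutations in [17, 18].

### 1.4 Roadmap

Section 2 reduces the problem to a pricing task. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, and Section 5.3 treats other exact constraints. Section 6 concludes. The appendices prove Theorem 4 and the reduction.

## 2 Preliminaries

Write $f(S\mid X)=f(S\cup X)-f(X)$ and $N=B+1$. We assume that $M>0$ and that $1/\epsilon$ is an integer at least $10$. Constant factors in $\epsilon$ are absorbed by rescaling. A *$\delta$-sample* of a set contains each of its elements independently with probability $\delta$. A *random $m$-partition* places each element in one of $R_1,\dots,R_m$ independently and uniformly.

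Let $h$ be monotone submodular with $h(\emptyset)=0$. If a random set $A\subseteq O$ contains each element of $O$ with probability $p$, then
$$\mathbb E\,h(A)\ge p\,h(O). \tag{1}$$
To see this, order $O$ and use $h(A)\ge\sum_{e\in A}h(e\mid O_{<e})$.

**Definition.** An *$(\alpha,D)$-pricing routine* receives prices $\lambda\in\mathbb Q^E$ of arbitrary signs and outputs a random list of sets. For every affordable $O$, it must be possible to designate a member $S$ of the list, depending on $O$ and the random choices, such that $w(S)=w(O)$ always and
$$\mathbb E[f(S)+\lambda(S)]\ge\alpha f(O)+\lambda(O)-D.$$

The coefficient $1$ on $\lambda(O)$ is what makes the quotas exact.

**Lemma 5.** Suppose an $(\alpha,D)$-pricing routine is available for the restriction of $f$ to every subset of $E$. With polynomially many calls to it, one finds a fair lottery of value at least $(\alpha-\epsilon)\mathrm{OPT}-2D$ with probability at least $1-2^{-n}$.

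The proof is in Appendix B. From now on we fix $\lambda$ and an affordable set $O$, which the algorithms do not know.

## 3 Shuffled Dynamic Programming

This section proves Theorem 1. All three of our routines use the following procedure.

**Algorithm 1 (Table).** The input is a sequence $e_1,\dots,e_r$ and set functions $\mathrm{score}_1,\dots,\mathrm{score}_r$.

1. Set $T_0[0]=\emptyset$ and leave the other entries undefined.
2. For $i=1,\dots,r$ and $s=0,\dots,B$, consider those of the candidates $T_{i-1}[s]$ and $T_{i-1}[s-w_{e_i}]\cup\{e_i\}$ that are defined. Let $T_i[s]$ be the one with larger $\mathrm{score}_i$, preferring the first in a tie.
3. Return $T_r$.

Put $P_i=\{e_1,\dots,e_i\}$ and $Q_i=T_i[w(O\cap P_i)]$. By induction, $Q_i$ is defined and
$$Q_{i-1}\cup(O\cap\{e_i\})\ \text{ is a candidate for }Q_i. \tag{2}$$
We call $Q_r$ the *correct entry* of the table.

When the sequence is drawn from a set of size $\nu$, we use the discounts $\gamma_r=1$ and $\gamma_i=\frac{\nu-r}{\nu-i}$ for $0\le i<r$. They satisfy
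$$\frac{\gamma_i}{\nu-i+1}=\gamma_i-\gamma_{i-1},\qquad 1-\gamma_0=\frac r\nu, \tag{3}$$
where $0/0$ is read as $0$.

**Algorithmic Intuition.** The set $Q_{i-1}$ may be unrelated to $O$, but it depends only on the elements seen so far. The next element is uniform among all unseen ones. To make that element useless, $Q_{i-1}$ would have to capture most of the remaining value of $O$, in which case it is valuable already.

**Lemma 6.** Let $O\subseteq V$, and let $h$ be monotone submodular with $h(\emptyset)=0$. Run Algorithm 1 on a uniformly ordered $\delta$-sample of $V$, with $\nu=|V|$ and $\mathrm{score}_i=\gamma_ih+\lambda$. The correct entry $Q$ satisfies
$$\mathbb E[h(Q)+\lambda(Q)]\ge\delta(1-\delta)\,h(O)+\delta\,\lambda(O).$$

*Proof.* The case $\nu=0$ is trivial. Condition on the sample size $r$. Given $e_1,\dots,e_{i-1}$, the set $Q_{i-1}$ is fixed and $e_i$ is uniform on $V\setminus P_{i-1}$. Submodularity and monotonicity give
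$$\sum_{e\in O\setminus P_{i-1}}h(e\mid Q_{i-1})\ge h(O\setminus P_{i-1})-h(Q_{i-1}).$$
By (2) and (3), the conditional expectation of $\mathrm{score}_i(Q_i)$ is therefore at least
$$\mathrm{score}_{i-1}(Q_{i-1})+\frac{\gamma_i\,h(O\setminus P_{i-1})+\lambda(O\setminus P_{i-1})}{\nu-i+1}.$$
Each element avoids $P_{i-1}$ with probability $(\nu-i+1)/\nu$. Applying (1) and summing over $i$,
$$\mathbb E[h(Q)+\lambda(Q)\mid r]\ge\frac{h(O)}{\nu}\sum_{i=1}^r\gamma_i+\frac r\nu\,\lambda(O).$$
For $\nu=1$ the claim follows at once. For $\nu\ge2$, use $\gamma_i\ge\frac{\nu-r}{\nu-1}$ and $\mathbb E[r(\nu-r)]=\nu(\nu-1)\delta(1-\delta)$. ∎

*Proof of Theorem 1.* Let $\beta_m=\frac12(1-\frac1m)$. By induction on $m$, we construct a $(\beta_m,0)$-pricing routine for every ground set $V$ and every $h$. For $m=1$, use Lemma 6 with $\delta=1$ and list all entries.

For $m\ge2$, put $\delta=1/m$ and $\beta=\beta_{m-1}$. Draw a $\delta$-sample $R$ and build the table of Lemma 6 for the function $(1-\beta)h$. For each entry $A$, call the routine for $m-1$ on $V\setminus R$ with objective $h(\cdot\mid A)$. List the unions of $A$ with the sets returned.

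Designate $S=A\cup A'$, where $A$ is the correct entry and $A'$ is the set designated for $O\setminus R$. Then $w(S)=w(O)$. Since $h(O\setminus R\mid A)\ge h(O\setminus R)-h(A)$, Lemma 6 and (1) give
$$\begin{aligned}
\mathbb E[h(S)+\lambda(S)]&\ge\mathbb E[(1-\beta)h(A)+\lambda(A)]+\mathbb E[\beta h(O\setminus R)+\lambda(O\setminus R)]\\
&\ge(1-\delta)\big(\delta(1-\beta)+\beta\big)h(O)+\lambda(O).
\end{aligned}$$
Here $\delta(1-\beta)+\beta=1/2$, so the coefficient of $h(O)$ is $\beta_m$. The routine takes time $N^m\operatorname{poly}(n)$. Take $m=1/\epsilon$ and apply Lemma 5. ∎

## 4 Blind Tables

This section proves Theorem 2. Set
$$m=\epsilon^{-2},\qquad\eta=\epsilon/M,\qquad\Lambda=(m\ln N)/\eta,\qquad\rho_j=(1-1/m)^{m-j}.$$
By adding elements of zero weight, value and price, assume $n\ge m^2$.

Draw a random $m$-partition and order each block uniformly. We define randomized *rules* $1,\dots,m$ in turn. Rule $j$ builds a table from the ordered block $R_j$ and its own coins alone.

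Suppose the rules before $j$ have been defined. The *history* consists of the blocks $R_1,\dots,R_{j-1}$ and their tables. Let $\mathcal X$ be the collection of tuples that take one entry from each of these tables. We identify a tuple $X$ with the union of its members, and for $j=1$ there is only the empty tuple. Put
$$\ell=m-j,\qquad W=R_{j+1}\cup\dots\cup R_m,\qquad V=R_j\cup W,\qquad\nu=|V|,\qquad r=|R_j|.$$
For $y\in\mathbb R^{\mathcal X}$, define the soft minimum
$$\sigma(y)=-\frac1\eta\ln\Big(\frac1{|\mathcal X|}\sum_X e^{-\eta y_X}\Big).$$
With the discounts for $\nu$ and $r$, let
$$\Gamma_i(S)=\rho_j\,\sigma\Big(\big(\gamma_if(S\mid X)+(\gamma_i-\gamma_0)\tfrac{\ell+1}m f(X)\big)_{X\in\mathcal X}\Big)+\lambda(S).$$
This function depends on the history, which rule $j$ does not see.

**Algorithm 2 (Rule $j$).** The input is the ordered block $(e_1,\dots,e_r)$. Run Algorithm 1, taking as $\mathrm{score}_i(S)$ an estimate of
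$$\mathbb E[\Gamma_i(S)\mid r,e_1,\dots,e_i].$$
The estimate is an average over $n^4$ freshly simulated histories. Each is produced as follows.

1. Extend $P_i$ to a uniformly random set of size $r$.
2. Distribute the remaining elements independently and uniformly among the other $m-1$ blocks.
3. Run rules $1,\dots,j-1$ on their blocks.

The soft minimum in $\Gamma_i$ lies in $[0,nM]$. Each estimate thus has expected absolute error $O(M/n)$, including numerical rounding. The recursion has depth $m$, so every rule runs in time $(nN)^{O(m)}$.

**Algorithmic Intuition.** The soft minimum lets a block prepare for all entries of the earlier tables, since it cannot tell which are correct. Moreover, no earlier table knows where the elements outside its own block lie. The later part of $O$ therefore retains its proportional share of the value.

### 4.1 Properties of Blind Tables

**Lemma 7 (Soft minimum).** The function $\sigma$ is monotone and satisfies $\sigma(0)=0$, $\sigma(y+t\mathbf 1)=\sigma(y)+t$, and $\sigma(y)\le y_X+\Lambda$ for every $X$. For a random vector $\xi\in[0,M]^{\mathcal X}$,
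$$\mathbb E\,\sigma(y+\xi)\ge\sigma\big(y+(1-\epsilon)\mathbb E\xi\big).$$

*Proof.* The first claims follow from the definition and $|\mathcal X|\le N^m$. On $[0,\epsilon]$ we have $e^{-x}\le1-(1-\epsilon)x$. Hence $\mathbb Ee^{-\eta\xi_X}\le e^{-\eta(1-\epsilon)\mathbb E\xi_X}$. Apply Jensen's inequality to $-\ln$. ∎

**Lemma 8 (Remaining value).** There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le m\Lambda$ such that, for all $X\in\mathcal X$,
$$f(O\cap W\mid X)+\frac{\ell+1}m f(X)\ge(1-\epsilon)\frac\ell m f(O)-\Delta.$$

*Proof.* For $\ell=0$ take $\Delta=0$, so let $\ell\ge1$. Order $O$. For a set $Y$, put $\mu_Y(e)=f(e\mid Y\cup O_{<e})$ for $e\in O$ and $\mu_Y(e)=0$ otherwise, and extend $\mu_Y$ additively to sets. Then $\mu_Y(e)\in[0,M]$ is nonincreasing in $Y$. Also $\mu_Y(E)=f(O\mid Y)$ and $\mu_Y(W)\le f(O\cap W\mid Y)$.

Fix $b\le j$. Let $X_{-b}$ be $X$ with its $b$-th member omitted, where $X_{-j}=X$. Condition on the blocks and tables with indices in $\{1,\dots,j\}\setminus\{b\}$. This fixes the set $R_b\cup W$ and the at most $N^{j-1}$ possible sets $Y=X_{-b}$. Since each table depends only on its own block and coins, each element of $R_b\cup W$ still lies in $R_b$ independently with probability $1/(\ell+1)$.

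For $x\in[0,\epsilon]$,
$$e^{(1-\epsilon)x}-1\le\frac{(1-\epsilon)x}{1-\epsilon/2}\le(1-\epsilon/2)x\le\ell\,(1-e^{-x/\ell}).$$
Apply this with $x=\eta\mu_Y(e)$ for each element. It shows that $Z_Y=(1-\epsilon)\mu_Y(R_b)-\mu_Y(W)/\ell$ satisfies $\mathbb Ee^{\eta Z_Y}\le1$. Thus $\Delta_b=\max\{0,\max_YZ_Y\}$ has expectation at most $\eta^{-1}\ln(1+N^{j-1})\le\Lambda$.

Next,
$$\mu_{X_{-b}}(W)-\mu_X(W)\le f(O\mid X_{-b})-f(O\mid X)\le f(X)-f(X_{-b}).$$
Together with $\mu_X(R_b)\le\mu_{X_{-b}}(R_b)$, this gives
$$(1-\epsilon)\mu_X(R_b)\le\frac{\mu_X(W)+f(X)-f(X_{-b})}{\ell}+\Delta_b.$$
Sum over $b\le j$ and add $(1-\epsilon)\mu_X(W)\le\mu_X(W)$. Submodularity gives $\sum_b(f(X)-f(X_{-b}))\le f(X)$. With $\Delta=\sum_b\Delta_b$ we obtain
$$(1-\epsilon)f(O\mid X)\le\frac m\ell\,\mu_X(W)+\frac{f(X)}\ell+\Delta.$$
Finally, use $f(O\mid X)\ge f(O)-f(X)$ and multiply by $\ell/m$. ∎

### 4.2 The Approximation Guarantee

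Let $S_j$ be the correct entry of table $j$, and let $Y_j=S_1\cup\dots\cup S_j$.

**Lemma 9 (Gain of one block).** For every $j$, with $\ell=m-j$,
$$\mathbb E\big[\rho_jf(Y_j)-\rho_{j-1}f(Y_{j-1})+\lambda(S_j)\big]\ge(1-\epsilon)^3\,\frac{\rho_j}m\cdot\frac{\ell}{\ell+1}\,f(O)+\frac{\lambda(O)}m-O(m\Lambda).$$

*Proof.* Consider the sets $Q_i$ in the run of rule $j$, and put $Q_i'=Q_{i-1}\cup(O\cap\{e_i\})$. Both $Q_i$ and $Q_i'$ depend only on $r,e_1,\dots,e_i$ and the rule's coins. Given $r,e_1,\dots,e_i$, they are therefore independent of the true history. So the rule estimates the right conditional expectations, and (2) gives
$$\mathbb E[\Gamma_i(Q_i)\mid r]\ge\mathbb E[\Gamma_i(Q_i')\mid r]-O(M/n). \tag{4}$$

Now condition on the true history, on $r,e_1,\dots,e_{i-1}$, and on the coins used before step $i$. Then $Q_{i-1}$ is fixed and $e_i$ is uniform on $W_i=V\setminus P_{i-1}$. Passing from $Q_{i-1}$ to $Q_i'$ raises coordinate $X$ inside $\Gamma_i$ by some $\xi_X\in[0,M]$. By submodularity and (3),
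$$\mathbb E\xi_X\ge(\gamma_i-\gamma_{i-1})\big(f(O\cap W_i\mid X)-f(Q_{i-1}\mid X)\big).$$
By Lemma 7, the conditional expectation of $\Gamma_i(Q_i')-\lambda(O\cap\{e_i\})$ is at least
$$\Gamma_{i-1}(Q_{i-1})+\rho_j(\gamma_i-\gamma_{i-1})\min_X\Big\{(1-\epsilon)f(O\cap W_i\mid X)+\tfrac{\ell+1}mf(X)\Big\}.$$
Since $W_i\supseteq W$, Lemma 8 bounds the minimum below by $(1-\epsilon)^2\frac\ell mf(O)-\Delta$ in every outcome. Combine this with (4), sum over $i$, and use (3) and $\Gamma_0(\emptyset)=0$:
$$\mathbb E\,\Gamma_r(S_j)\ge\rho_j(1-\epsilon)^2\frac\ell mf(O)\,\mathbb E\Big[\frac r\nu\Big]-m\Lambda+\frac{\lambda(O)}m-O(M).$$

Given a history with $V\ne\emptyset$, the mean of $r/\nu$ is $1/(\ell+1)$. Also $\Pr[V=\emptyset]\le(1-1/m)^n\le\epsilon$. Hence $\mathbb E[r/\nu]\ge(1-\epsilon)/(\ell+1)$.

For an upper bound, apply Lemma 7 at the coordinate $X=Y_{j-1}$, which the history determines:
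$$\mathbb E\,\Gamma_r(S_j)\le\mathbb E\Big[\rho_jf(S_j\mid Y_{j-1})+\frac{\rho_j}mf(Y_{j-1})+\lambda(S_j)\Big]+\Lambda.$$
Since $\rho_{j-1}=(1-1/m)\rho_j$, the two bounds prove the lemma. ∎

*Proof of Theorem 2.* List all unions that take one entry from each of the $m$ tables. Designate $Y_m$, which has weight $w(O)$. We have
$$\sum_{j=1}^m\frac{\rho_j}m\ge1-\frac1e,\qquad\sum_{\ell=0}^{m-1}\frac1{m(\ell+1)}\le\frac2{\sqrt m}=2\epsilon.$$
Summing Lemma 9 over $j$ therefore gives
$$\mathbb E[f(Y_m)+\lambda(Y_m)]\ge(1-1/e-4\epsilon)f(O)+\lambda(O)-O(m^2\Lambda).$$
As $m^2\Lambda=\epsilon^{-7}M\ln N$, Lemma 5 completes the proof. ∎

## 5 Independent Rehearsals

This section proves Theorem 3. We reset the parameters to
$$m=1+\frac2{\epsilon^2},\qquad K=\frac m\epsilon,\qquad\kappa=\frac{1-1/m}K,\qquad\rho_i=(1-\kappa)^{K-i},\qquad\theta=(1-\epsilon)^3.$$

**Algorithm 3 (Rehearsal).** The input is a sequence of targets $s_1,s_2,\ldots\in\{0,\dots,B\}$. Start with $z_c^0=1$ for every feature $c$. For $i=1,\dots,K$:

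1. Draw a fresh $(1/m)$-sample $R_i'$ of $E$.
2. Build the table of Lemma 6 on $R_i'$ for the function $h_i=\theta\rho_i\sum_cv_cz_c^{i-1}q_c$.
3. Let $A_i$ be its entry at $s_i$, abandoning the run if this entry is undefined.
4. Set $z_c^i=z_c^{i-1}(1-\epsilon q_c(A_i))$ for every $c$.

The pricing routine draws a random $m$-partition. For each block $j$ independently, it picks a uniform $I_j\in\{1,\dots,K\}$ and runs $I_j$ steps of its own rehearsal, using the real block $R_j$ as the last sample. The last set $A_{I_j}$ is the block's output.

With all random choices fixed, the routine tries every choice of targets and lists the unions of the $m$ outputs. There are at most $N^{mK}=N^{O(1/\epsilon^5)}$ choices. A target is *correct* if it equals the weight of the part of $O$ in the corresponding sample.

**Algorithmic Intuition.** The sets of one rehearsal are jointly valuable, but their samples overlap, so they cannot be combined into a solution. We instead take one set from each of $m$ independent rehearsals. Concavity shows that this resampling loses little. It remains to show that disjoint blocks behave almost as well as independent samples.

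### 5.1 Decoupling the Blocks

**Lemma 10.** For a random $m$-partition and any functions $\psi_j:2^E\to[\epsilon,1]$,
$$\mathbb E\prod_{j=1}^m\psi_j(R_j)^{1-\epsilon}\le\prod_{j=1}^m\big(\mathbb E\,\psi_j(R_j)\big)^{1-\epsilon}.$$

*Proof.* First let $E=\{e\}$. Divide each $\psi_j$ by its mean. Its value at $\{e\}$ becomes some $y_j\in(0,1/\epsilon]$, and its value at $\emptyset$ becomes
$$1+\frac{1-y_j}{m-1}\le\exp\Big(\frac{1-y_j}{m-1}\Big).$$
Let $\bar y$ be the average of the $y_j$. The normalized left side is at most $\frac1m\sum_j\chi(y_j)$, where
$$\chi(y)=\Big(y\,\exp\Big(1-\bar y+\frac{y-\bar y}{m-1}\Big)\Big)^{1-\epsilon}.$$
The sign of $\chi''(y)$ is that of $(1-\epsilon)(1+\frac y{m-1})^2-1$. This is nonpositive on $(0,1/\epsilon]$, because there $\frac y{m-1}\le\frac\epsilon2$. By Jensen's inequality, the average is at most $\chi(\bar y)=(\bar ye^{1-\bar y})^{1-\epsilon}\le1$.

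For general $E$, fix the placement of all elements but one, say $e$, and apply the case just proved. This replaces $\psi_j$ by $R\mapsto\frac1m\psi_j(R\cup\{e\})+(1-\frac1m)\psi_j(R)$, which again takes values in $[\epsilon,1]$. Induction on $|E|$ finishes the proof. ∎

### 5.2 The Tight Ratio

Let $\Phi_i=\sum_cv_c(1-z_c^i)$.

**Lemma 11.** A full rehearsal with correct targets satisfies
$$\mathbb E\Big[\theta\Phi_K+\epsilon\sum_{i=1}^K\lambda(A_i)\Big]\ge(1-1/e-3\epsilon)f(O)+\lambda(O).$$

*Proof.* By definition, $\epsilon h_i(A_i)=\theta\rho_i(\Phi_i-\Phi_{i-1})$. Since $zq\ge q-(1-z)$ on $[0,1]^2$, we also have $h_i(O)\ge\theta\rho_i(f(O)-\Phi_{i-1})$.

Apply Lemma 6 conditionally on the earlier steps and multiply by $\epsilon=m/K$. Using $\rho_{i-1}=(1-\kappa)\rho_i$, we get
$$\mathbb E[\theta\rho_i\Phi_i-\theta\rho_{i-1}\Phi_{i-1}+\epsilon\lambda(A_i)]\ge\theta\kappa\rho_if(O)+\lambda(O)/K.$$
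After summing over $i$, the coefficient of $f(O)$ is
$$\theta\big(1-(1-\kappa)^K\big)\ge\theta\big(1-e^{-1+1/m}\big)\ge1-1/e-3\epsilon.\qquad∎$$

*Proof of Theorem 3.* Let $S_j$ be the output of block $j$ under correct targets, and designate $S=\bigcup_jS_j$. Then $w(S)=w(O)$. Each $S_j$ is distributed as the set $A_I$ of a full correct rehearsal, with $I$ uniform and independent. Writing $p_c=\mathbb Eq_c(S_j)$, we have
$$\mathbb E\lambda(S)=\epsilon\sum_i\mathbb E\lambda(A_i),\qquad mp_c=\epsilon\sum_i\mathbb Eq_c(A_i).$$

Fix a feature $c$. The sets $S_j$ are disjoint, so
$$1-q_c(S)\le\prod_j\big(1-(1-\epsilon)q_c(S_j)\big).$$
Given the partition, the factors are independent. The conditional mean of factor $j$ is a function $\psi_j(R_j)\in[\epsilon,1]$. Since $\psi_j\le\psi_j^{1-\epsilon}$, Lemma 10 gives
$$1-\mathbb Eq_c(S)\le\exp\big(-(1-\epsilon)^2mp_c\big).$$

On the other hand, $1-x\ge e^{-x/(1-\epsilon)}$ on $[0,\epsilon]$. Jensen's inequality then gives $\mathbb Ez_c^K\ge\exp(-mp_c/(1-\epsilon))$. Therefore
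$$\mathbb Eq_c(S)\ge1-(\mathbb Ez_c^K)^\theta\ge\theta\,(1-\mathbb Ez_c^K).$$
Summing with weights $v_c$ yields $\mathbb Ef(S)\ge\theta\,\mathbb E\Phi_K$. By Lemma 11 we have a $(1-1/e-3\epsilon,\,0)$-pricing routine, and Lemma 5 applies.

If $f$ is a weighted coverage function, each $q_c$ takes values in $\{0,1\}$. Then $h_i(S)=\theta\rho_i\,\mathbb Ef(S\mid Y)$, where $Y$ is the union of an $\epsilon$-sample of the sets $A_1,\dots,A_{i-1}$. This takes at most $2^K$ value queries, so the features need not be known. ∎

### 5.3 Further Discussion

The proofs use only two facts about the weights: they add up, and the relevant totals take at most $N$ values. Every designated set has exactly the total of $O$. We may therefore index the tables by vectors.

**Corollary 12.** Let each element have a weight vector in $\{-L,\dots,L\}^d$. Call a set affordable if its total lies in a given, efficiently decidable subset of $\mathbb Z^d$. Theorems 1–3 hold with $B$ replaced by $(2nL+1)^d$.

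For fixed $d$ and polynomially bounded $L$, all running times are polynomial. In particular, every outcome can be required to satisfy the ranges of a fixed number of groups, as in [1], in addition to the budget and arbitrarily many expected quotas. Without expected quotas, the best set of the lottery attains the same guarantees for mixed packing, covering and equality constraints. For such coefficients, this avoids the constraint violation in [4].

## 6 Conclusion

A hard budget and exact expected quotas can be met together, against the best lottery, in pseudo-polynomial time. The ratio $1-1/e-\epsilon$ holds for all decomposable objectives, and for every monotone submodular objective once $\mathrm{OPT}$ is large compared with $M\log B$. For general objectives with $\mathrm{OPT}=O(M\log B)$ we prove only $1/2-\epsilon$. Whether the additive term in Theorem 2 can be removed in time polynomial in $n$ and $B$ remains open.

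## Appendix A: Hardness for Binary Weights

*Proof of Theorem 4.* Take a Partition instance of positive integers $t_1,\dots,t_r$ with sum $2A$. Create elements $x_i$ of weight $10t_i$, and elements $p,q,z$ of weights $10A+1$, $10A-1$ and $2$. Let $B=20A+1$. Require every element except $z$ to be selected with probability exactly $1/2$, and let $f(S)=|S\cap\{z\}|$. Choosing uniformly between $\{x_1,\dots,x_r\}$ and $\{p,q\}$ is a fair lottery.

Give $x_i,p,q,z$ the nominal sizes $t_i,A,A,0$. An affordable set has nominal size at most $2A$. Every fair lottery has expected nominal size $2A$, so all its outcomes have nominal size exactly $2A$. Such an outcome has room for $z$ only if it contains $q$ but not $p$. Its elements $x_i$ then solve the Partition instance.

Conversely, let $X,X'$ be a solution. Choosing uniformly between $X\cup\{p\}$ and $X'\cup\{q,z\}$ is a fair lottery of value $1/2$. ∎

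## Appendix B: Missing Proof in Section 2

*Proof of Lemma 5.* Assume $\epsilon\le\alpha\le1$ and put $\alpha'=\alpha-\epsilon/2$.

**Amplification.** Given $\lambda$, we first find, with high probability, an affordable $S$ such that
$$f(S)+\lambda(S)\ge\max_{O\text{ affordable}}\{\alpha'f(O)+\lambda(O)\}-2D. \tag{5}$$
Let $O$ attain the maximum, and let $t$ be the largest value of a single element of $O$, or $0$ if $O=\emptyset$. We try all of the at most $n+1$ possibilities for $t$ and run the routine on $\{e:f(\{e\})\le t\}$.

For the right $t$, the designated set satisfies $f(S)\le nf(O)$. Let $Z$ be the left side of (5) minus the right side. The maximality of $O$ gives $Z\le nf(O)+2D$, while $\mathbb EZ\ge\frac\epsilon2f(O)+D$. Hence $\Pr[Z\ge0]\ge\epsilon/(2n)$. If $f(O)=D=0$, this holds because $Z=0$ almost surely. Repeating polynomially many times and keeping the best affordable set makes the failure probability exponentially small.

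**Separation.** Write the quotas as $\mathbb E[C\mathbf 1_S]\ge g$ for a matrix $C$ and a vector $g$. For a number $v$, consider the system
$$y\ge0,\qquad f(S)+y^\top(C\mathbf 1_S-g)\le v-2D\quad\text{for all affordable }S. \tag{6}$$
Suppose $v<\alpha'\mathrm{OPT}$. For any $y\ge0$, averaging over an optimal lottery gives an affordable $O$ with $\alpha'f(O)+y^\top(C\mathbf 1_O-g)>v$. So (5) with $\lambda=C^\top y$ produces an inequality of (6) that $y$ violates.

We use the following standard property of the ellipsoid method [19, Chapter 6]. Suppose the inequalities of a system have polynomial encoding length, and an oracle returns a violated one at every queried point. Then the method stops after polynomially many queries, and the returned inequalities are already infeasible.

We thus obtain polynomially many sets whose inequalities in (6) have no solution $y\ge0$. By Farkas' lemma there are multipliers $p_S\ge0$ on these sets with
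$$\sum_Sp_S(C\mathbf 1_S-g)\ge0,\qquad\sum_Sp_S\big(f(S)-v+2D\big)>0.$$
After normalization, $p$ is a fair lottery of value greater than $v-2D$.

**Choosing $v$.** The optimum is attained at a basic solution of a linear program with $2k+1$ constraints. So $\mathrm{OPT}$ is either $0$ or lies in $[2^{-H},2^H]$ for a polynomially bounded $H$. Try $v=-1$ and all numbers $2^b(1+i\epsilon/2)$ with integers $0\le i<2/\epsilon$ and $|b|\le H+\log_2(8/\epsilon)$. If $\mathrm{OPT}>0$, one of them lies in $[(1-\epsilon/2)\alpha'\mathrm{OPT},\ \alpha'\mathrm{OPT})$. If $\mathrm{OPT}=0$, the choice $v=-1$ yields a fair lottery, which is then optimal.

Stop any run in which no violated inequality is found. Finally, compute the best fair lottery on all the sets collected, by linear programming. With probability at least $1-2^{-n}$, all calls to (5) succeed and its value is at least $(\alpha-\epsilon)\mathrm{OPT}-2D$. ∎
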